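# How Close to Instance-Optimal Can Worst-Group Model Selection Be Under Label Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

The strongest benchmark for a label acquisition rule is a selector that is designed for the true label law, yet remains valid on every other law. We determine how closely a single selector can match this benchmark in worst-group model selection. Suppose that every label has probability at least a constant $\eta>0$ in every stratum and that the best candidate is unique. With $G$ disjoint groups, we identify that candidate using $\widetilde O(G)\,(1+\mathrm{OPT})$ labels, where OPT is the benchmark's expected cost. The number of candidates and the stratum masses enter only through logarithms. Up to logarithms, the factor $G$ is necessary even for two candidates. For every family of overlapping groups separated by a constant margin, the optimal factor is, up to logarithms, an importance-sampling constant $\kappa\le G$, which can stay bounded as $G$ grows. When the agreement strata alone separate the groups, $\kappa$ multiplies only one plus the benchmark's agreement-label count. The guarantee extends to a positive regret tolerance, inflated by $O(\eta^{-3})$, against benchmarks with sufficiently small failure probability. An inflation of $\Omega(1/\eta)$ is necessary to avoid a loss linear in the number of candidates.

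## 1 Introduction

A point on which all candidate classifiers agree can still decide which of them has the smallest worst-group error. Anonymous (2027) characterized when the labels of such points can be omitted and found their worst-case cost for two groups. Their selector, CAWS, always queries disagreement points first, although their experiments show that the best order depends on the labels. They leave open both instance-adaptive acquisition and inference that pools strata.

We measure adaptivity against an *informed selector*, which is built for one particular label law. It knows which candidate wins, where each rival does worst, and which strata can be ignored. Its only obligation is to remain valid if this information is false. The question is how many labels are lost by not having the information.

We answer it for label laws with a constant noise floor. Consider exact identification of a unique best candidate, with $G$ disjoint groups that each have constant agreement mass. If any valid selector spends $t_D$ disagreement labels and $t_A$ agreement labels on the true law, ours spends

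$$
\widetilde O\big(t_D+G(1+t_A)\big)
$$

labels (Theorem 1). Without the condition on agreement mass, the bound is $\widetilde O(G(1+t_D+t_A))$. For separated overlapping groups, $G$ is replaced by a design constant $\kappa$. Theorem 2 shows that this factor is necessary for each such family, up to logarithms.

The main difficulty is that an informed selector can leave strata unlabeled and protect itself against their worst completion. Which strata it can skip depends on the unknown winner, so trying each candidate's plan in turn would lose a factor $M$, the number of candidates. We show that the plans of any two plausible winners must overlap. The *average* plan then makes progress for all candidates and groups at once.

## 2 Related Work

**Selection across groups.** Rittler and Chaudhuri (2023) and Zhang and Zhou (2025) bound the label complexity of multi-group active learning through disagreement coefficients. The latter also prove a worst-case lower bound linear in the number of groups. Gap-dependent and sparsity-dependent rates are known under within-group sampling (Hanashiro and Jaillet, 2023; Nguyen et al., 2024). Archer and Kelbel (2026) give anytime certificates for robust selection, without a label-optimality claim. These results do not compare with the best selector for the realized label law. Proposition 1 below adapts the attaining corner of the regret certificate of Anonymous (2027), and our search rests on their idea of completions.

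**Instance-dependent identification.** Maximin and constrained identification have been studied as $\delta\to0$ with the instance fixed (Garivier et al., 2016; Degenne and Koolen, 2019; Zhu et al., 2026). That limit hides the cost of finding the right design, which can dominate at moderate confidence (Chen et al., 2017; Simchowitz et al., 2017). For one group, Price and Zhou (2023) compete with the best algorithm for a given class and marginal, in the worst case over labelings.

Design-based elimination (Fiez et al., 2019; Katz-Samuels et al., 2021) is the closest one-group method. It is near-optimal for Gaussian rewards, whose means are unconstrained. Bounded labels behave differently. Suppose each rival differs from the winner on a common stratum of mass $4r$ and on a private stratum of mass $r$. If the common stratum favors the winner with probability $3/4$, then $O(\log(1/\delta))$ labels there settle everything, whereas estimating every gap to small relative error takes $\Omega(M)$ labels. We know of no earlier guarantee of our form even for one group.

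## 3 Setting: Competing with an Informed Selector

There are finitely many strata $s$ and a finite label set with at least two elements. Candidate $m\in[M]$, with $M\ge2$, predicts $f_m(s)$. Group $g\in[G]$ is a known distribution $P_g$ on strata, and groups may overlap. Let $p$ be the smallest positive value of $P_g(s)$. A query to $s$ returns a fresh label from an unknown law $\theta_s$. Define

$$
R_{mg}=\sum_sP_g(s)\big[1-\theta_s(f_m(s))\big],\qquad W_m=\max_gR_{mg}.
$$

Candidate $m$ is *$\tau$-optimal* if $W_m\le\min_jW_j+\tau$. Binary labels and disjoint groups give the oracle model of Anonymous (2027).

A selector is *$(\tau,\delta)$-valid* if, under every $\theta$, it stops with a candidate that is not $\tau$-optimal with probability at most $\delta$. Writing $T$ for its query count, the benchmark is

$$
\mathrm{OPT}_{\tau,\delta}(\theta)=\inf\{\mathbb E_\theta T:\ \text{the selector is }(\tau,\delta)\text{-valid}\}.
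$$

The law $\theta$ has *floor* $\eta\in(0,1/2]$ if $\theta_s(y)\ge\eta$ for all $s,y$.

For a nonnegative vector $b$ on strata, write $b(D)=\sum_{s\in D}b_s$ and $|b|=\sum_sb_s$. A *design* is a nonnegative vector $n$. Put $\|b\|_n^2=\sum_sb_s^2/n_s$, with $0/0=0$ and $x/0=\infty$ for $x>0$. The *effective number of groups* is

$$
\kappa=\min_{|w|=1}\max_g\|P_g\|_w^2\in[1,G]. \tag{1}
$$

From now on, $w$ denotes a minimizing design. For $\zeta\in(0,1]$, the groups are *$\zeta$-separated on a set $A$* of strata if each $g$ has a function $\phi^g$ with values in $[0,1]$, vanishing off $A$, such that

$$
\langle P_g-P_h,\phi^g\rangle\ge\zeta\qquad\text{for all }h\ne g.
$$

We omit $A$ when it contains all strata.

Disjoint groups have $\kappa=G$ and are 1-separated. They are $\zeta$-separated on the agreement strata if each has agreement mass at least $\zeta$. For an overlapping example, take all conjunctions of exactly $r$ out of $k$ independent balanced binary attributes. Then $G=2^r\binom kr$, but $\kappa\le2^r$ and $\zeta=1/2$.

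Throughout, $c$ and $C$ denote positive universal constants.

## 4 Matching Every Informed Selector

### 4.1 The guarantee

Fix $\tau\in[0,1]$, $\delta\in(0,1/2)$, and $\eta\in(0,1/2]$. Let $\bar\tau=400\tau/\eta^3$. Set $\tau_0=\tau$ if $\tau>0$, and $\tau_0=p$ otherwise.

**Theorem 1 (Instance-wise guarantee).** *Algorithm 1 is $(\bar\tau,\delta)$-valid. Suppose that $\theta$ has floor $\eta$, that $M_*$ candidates are $\tau$-optimal under $\theta$, and that the groups are $\zeta$-separated on $A$. Suppose some $(\tau,1/(40M_*^2))$-valid selector makes, in expectation under $\theta$, at most $t$ queries in total and at most $t_A$ queries in $A$. Then Algorithm 1 satisfies*

$$
\mathbb E_\theta T\le C\eta^{-16}\,H\log^8\frac{MGH}{\eta\delta\tau_0},
\qquad H=t+\frac{\kappa}{\zeta^2}(1+t_A). \tag{2}
$$

The algorithm is not given $A$, $\zeta$, $t$, or $t_A$. Its validity requires neither the floor nor separation. For exact identification there is no inflation of the tolerance.

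**Corollary 1 (Exact identification).** *Let $\tau=0$ and $\delta\le1/40$, and let the groups be $\zeta$-separated. Algorithm 1 is $(0,\delta)$-valid. On every $\theta$ with floor $\eta$ and a unique best candidate,*

$$
\mathbb E_\theta T\le C\,\frac{\kappa}{\zeta^2\eta^{16}}\,(1+\mathrm{OPT})\log^8\frac{MG(1+\mathrm{OPT})}{\zeta\eta\delta p},
\qquad \mathrm{OPT}=\mathrm{OPT}_{0,\delta}(\theta).
$$

*Proof.* In Theorem 1, let $A$ contain all strata and take $t=t_A=1+\mathrm{OPT}$. □

### 4.2 Which comparisons must be paired?

A design $n$ leaves unresolved the laws in

$$
\mathcal E(n)=\Big\{\theta':\ \sum_sn_s\,\mathrm{TV}(\theta'_s,\theta_s)^2\le1\Big\}.
$$

Where $n_s=0$, this set allows every completion. We say that $n$ *pairs $m$ with $(j,g)$ at tolerance $\tau$* if $R_{mg}-R_{jg}\le\tau$ throughout $\mathcal E(n)$. Risks written without an argument are otherwise evaluated at $\theta$.

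**Proposition 1 (Close comparisons are paired).** *Under the hypotheses of Theorem 1, there are a $\tau$-optimal candidate $m^*$ and a design $n$ with $|n|\le1024t/\eta^4$ that pairs $m^*$, at tolerance $\tau$, with every $(j,g)$ satisfying*

$$
W_j-R_{m^*g}<\ell-\tau,\qquad \ell=\frac{\zeta\eta^2}{32\sqrt{1+t_A}}.
$$

**Why pairing is forced.** With few labels in $A$, a selector cannot notice that group $g$ has been raised by $\ell$ relative to the other groups. After that shift, only a comparison within $g$ can protect $m^*$ against $j$. Appendix B gives the proof.

We record a consequence of pairing. Let

$$
D_{mj}=\{s:f_m(s)\ne f_j(s)\},\qquad z_s^{mj}=\theta_s(f_j(s))-\theta_s(f_m(s)),\qquad\gamma=2\eta.
$$

Then $R_{mg}-R_{jg}=\langle P_g,z^{mj}\rangle$, and the floor gives $|z_s^{mj}|\le1-\gamma$. Mixing $\theta_s$ with the point mass at $f_j(s)$, with weight $u_s$, moves it by at most $u_s$ in total variation. Pairing at tolerance $\tau$ therefore implies

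$$
R_{mg}-R_{jg}+\sum_{s\in D_{mj}}P_g(s)\,u_s\,(1-z_s^{mj})\le\tau
\quad\text{whenever }0\le u\le1,\ \sum_sn_su_s^2\le1. \tag{3}
$$

### 4.3 Levels, search, and verification

All estimates below come from the pooled estimator of Appendix A.

**Algorithm 1.** For $B=2,4,8,\dots$, run the following stage with fresh labels. Split failure probability $\delta/B^3$ equally over the maximum number of estimation calls in the stage. Put

$$
\varepsilon=\sqrt{\kappa/B},\qquad
\sigma=\begin{cases}\tau,&\tau>0,\\ \eta^3p/(250\sqrt B),&\tau=0.\end{cases}
$$

1. Using the design $Bw$, estimate every $R_{mg}$ within $\varepsilon$. Let $\widehat W_m=\max_g\widehat R_{mg}$ and $\widehat W=\min_m\widehat W_m$. If $2\varepsilon\le\bar\tau$, return a minimizer.
2. Form the rivals, live groups, and eligible candidates:
$$
\begin{aligned}
J&=\{j:\widehat W_j\le\widehat W+3\varepsilon\},\\
\mathcal G&=\{g:\widehat R_{jg}\ge\widehat W-5\varepsilon\text{ for all }j\in J\},\\
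V&=\{m\in J:\widehat R_{mg}\le\widehat W-2\varepsilon\text{ for all }g\notin\mathcal G\}.
\end{aligned}
$$
3. Run SEARCH (Appendix C) to choose $m\in V$.
4. Run VERIFY (Appendix D) on $m$, and return $m$ if it accepts.

If $V$ is empty or a subroutine fails, proceed to the next stage.

Call a stage *accurate* if all its estimates meet their prescribed error bounds. Write $L_B=\log(MGB/(\eta\delta\tau_0))$.

**Proposition 2 (Search).** *SEARCH uses at most $C\eta^{-12}L_B^8B$ labels. Suppose that the stage is accurate, $\theta$ has floor $\eta$, and a design with $|n|\le B$ pairs some $m^*\in V$ with all of $V\times\mathcal G$ at tolerance $\tau$. Then SEARCH returns $m\in V$ with $|R_{mg}-R_{m^*g}|\le250\sigma/\eta^2$ for every $g\in\mathcal G$.*

**Why one design serves all candidates.** Each candidate proposes which remaining mass to label. It is credited with the best outcome that the floor allows on this mass, and charged the worst completion on the rest. The credit per unit mass is $1-\gamma$ and the charge is $1$. Two candidates can therefore both expect to win only if their proposals overlap on the mass that separates them. We sample from the average of all proposals.

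**Proposition 3 (Verification).** *VERIFY uses at most $C\eta^{-5}L_B^7B$ labels. In an accurate stage, it accepts $m$ only if $R_{mg}-R_{jg}\le\bar\tau$ for all $(j,g)\in J\times\mathcal G$. In an accurate stage it does accept if $\theta$ has floor $\eta$ and a design with $|n|\le B$ pairs $m$ with all of $J\times\mathcal G$ at tolerance $\bar\tau-\tau$.*

**Proof of Theorem 1.** *Validity.* All stages are accurate with probability at least $1-\delta$. In an accurate stage, a candidate returned in step 1 has regret at most $2\varepsilon\le\bar\tau$.

If the stage continues, then $\tau<\varepsilon$, so $J$ contains every $\tau$-optimal candidate. Let $j$ be optimal and let $m$ be returned in step 4. For $g\notin\mathcal G$, we have $R_{mg}\le\widehat W-\varepsilon\le W_j$. For $g\in\mathcal G$, Proposition 3 gives $R_{mg}\le W_j+\bar\tau$.

*Stopping.* Take $m^*$ and $n$ from Proposition 1. Consider an accurate stage with $B\ge2^{18}\eta^{-4}H$, so that $|n|\le B$ and $12\varepsilon\le\ell$. Assume step 1 does not return. Then $\tau<\varepsilon$ and $m^*\in J$.

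If $\widehat R_{m^*g}\ge\widehat W-5\varepsilon$, then every $j\in J$ satisfies

$$
W_j-R_{m^*g}\le(\widehat W+4\varepsilon)-(\widehat W-6\varepsilon)<\ell-\tau,
$$

so $n$ pairs $m^*$ with $(j,g)$. This covers all of $J\times\mathcal G$. It also covers any $g$ with $\widehat R_{m^*g}>\widehat W-2\varepsilon$. For such a group, pairing gives $\widehat R_{jg}\ge\widehat R_{m^*g}-3\varepsilon$ for all $j\in J$, and hence $g\in\mathcal G$. Thus $m^*\in V$, and SEARCH returns a candidate $m$ as in Proposition 2.

Suppose $\tau>0$. Fix $g\in\mathcal G$ and $\theta'\in\mathcal E(n)$. By the floor, $\theta''=(1+\eta)\theta-\eta\theta'$ is a label law, and it lies in $\mathcal E(n)$. The affine function $F=R_{mg}-R_{m^*g}$ has $F(\theta'')\ge-\tau$, so

$$
F(\theta')\le\frac{(1+\eta)F(\theta)+\tau}{\eta}\le\frac{376\tau}{\eta^3}.
$$

Adding the pairing inequalities of $m^*$ shows that $n$ pairs $m$ with $J\times\mathcal G$ at tolerance $377\tau/\eta^3\le\bar\tau-\tau$.

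Suppose $\tau=0$. Apply (3) to $m^*$ and $m$ with $u\equiv B^{-1/2}$. For $g\in\mathcal G$,

$$
\frac{2\eta P_g(D_{m^*m})}{\sqrt B}\le R_{mg}-R_{m^*g}\le\frac{\eta p}{\sqrt B}.
$$

Hence $P_g(D_{m^*m})=0$, and $m$ inherits the pairing of $m^*$. In both cases VERIFY accepts.

*Cost.* Stage $B$ uses at most $C\eta^{-12}L_B^8B$ labels. Once $B\ge2^{18}\eta^{-4}H$, each stage returns with conditional probability at least $7/8$. Since $\sum_i8^{-i}2^i(1+i)^8<\infty$, summing over stages gives (2). □

## 5 Can the Loss Be Smaller?

The factor $\kappa$ is necessary for every separated family, including against selectors that are allowed a small positive tolerance.

**Theorem 2 (The search factor is necessary).** *Take any $\zeta$-separated groups with $\kappa\ge16$, any $\delta\le1/40$, and any $0<q\le\zeta p/(16G)$. Split each stratum in proportions $1-q$ and $q$. There are two binary candidates and a finite set of label laws, each with floor $1/4$ and a unique best candidate, with the following properties.*

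1. *Every law in the set has $\mathrm{OPT}_{0,\delta}\le Cq^{-2}\log(1/\delta)$.*
2. *For $\tau<q\zeta/8$, every $(\tau,\delta)$-valid selector has $\mathbb ET\ge c\kappa q^{-2}$ on some law in the set.*

Proportional splitting changes neither $\kappa$ nor $\zeta$. At the largest allowed $q$, the logarithm in Corollary 1 is $O(\log(G/(\zeta p\delta)))$. For constant $\eta\le1/4$ and constant $\zeta$, the best possible ratio to the informed selector in exact identification is therefore $\kappa$, up to logarithmic factors. The laws in Theorem 2 differ only on agreement strata, as (2) suggests they must.

At a positive tolerance, some inflation is unavoidable even with one group.

**Proposition 4 (Inflation is necessary).** *Let $G=1$, $M\ge4$, $\eta\le1/8$, $\delta\le1/40$, and $\tau=4\eta/M$. There are $M$ binary candidates and $M$ laws with floor $\eta$, each having one $\tau$-optimal candidate and $\mathrm{OPT}_{\tau,\delta}\le C\eta^{-2}\log(1/\delta)$. Every $(\tau/(4\eta),\delta)$-valid selector has $\mathbb ET\ge M/16$ on one of these laws.*

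Appendix E proves both statements.

## 6 Discussion

Under a noise floor, and with groups separated on the agreement strata, the two kinds of labels behave differently. The benchmark's use of disagreement labels can be matched up to logarithms, because competing plans overlap. Its use of agreement labels costs a factor $\kappa$ to match, because an uninformed selector must find out which group to examine. Overlap between groups can lower this factor, since one label then examines many groups.

**Limitations.** The constants and the powers of $\eta$ and of the logarithm are large, and we report no experiments. The subroutines use convex feasibility problems of polynomial size, which we assume are solved exactly. Validity covers a pool with fixed labels, by making each point a stratum, but the comparison with OPT requires a floor. The necessary inflation lies between $\eta^{-1}$ and $\eta^{-3}$. We do not determine the optimal ratio for poorly separated groups, or against benchmarks with failure probability above $1/(40M_*^2)$.

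## A Estimation Pooled Across Strata

We use a standard robust importance-sampling estimator; compare Camilleri et al. (2021).

**Lemma 1.** *Let $B\ge1$, $|n|\le B$, and $\alpha\in(0,1]$. Consider $F$ functions $\psi(s,y)$, each with its own envelope $b$ satisfying $|\psi(s,y)|\le b_s$ and $\|b\|_n<\infty$. With $CB\alpha^{-2}\log(2F/\delta')$ labels, one can estimate every sum $\sum_s\mathbb E_{Y\sim\theta_s}\psi(s,Y)$ within $\alpha\|b\|_n$, simultaneously with probability at least $1-\delta'$.*

*Proof.* The case $n=0$ is trivial. Otherwise draw $s\sim n/|n|$ and query its label $Y$. The variable $|n|\psi(s,Y)/n_s$ is unbiased and has second moment at most $B\|b\|_n^2$. By Chebyshev's inequality, a mean of $\lceil4B/\alpha^2\rceil$ copies has the required accuracy with probability at least $3/4$. Take the median of $O(\log(2F/\delta'))$ such means, using the same labels for all functions, and apply a union bound. □

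Each call uses fresh labels, so the lemma applies conditionally on the past.

## B From a Valid Selector to Paired Comparisons

We prove Proposition 1.

### B.1 Extracting a design

Let $N_s$ count the benchmark's queries to $s$. By Markov's inequality, with probability at least $1/2$ it returns a $\tau$-optimal candidate with $T\le8t$ and $N(A)\le8t_A$. Hence, for some $\tau$-optimal $m^*$, the event $E$ that it returns $m^*$ within these limits has probability at least $1/(2M_*)$. Define

$$
n^0_s=32\eta^{-2}\,\mathbb E_\theta[N_s\mid E].
$$

We claim that $m^*$ is $\tau$-optimal throughout $\mathcal E(n^0)$.

Take $\theta'\in\mathcal E(n^0)$ and put $d_s=\mathrm{TV}(\theta'_s,\theta_s)$. By Markov's inequality conditional on $E$, the event

$$
E'=E\cap\Big\{\sum_sN_sd_s^2\le\eta^2/16\Big\}
$$

has $\theta$-probability at least $1/(4M_*)$. On $E'$, every queried stratum has $d_s\le\eta/4$. For these strata $\theta'_s(y)\ge3\eta/4$, so

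$$
\chi_s^2:=\sum_y\frac{(\theta_s(y)-\theta'_s(y))^2}{\theta'_s(y)}\le\frac{3d_s^2}{\eta}.
$$

Halt the selector before it exceeds $8t$ queries or queries a stratum with $d_s>\eta/4$. This does not affect $E'$. Let $Z$ be the likelihood ratio of the transcript under $\theta$ relative to $\theta'$. Under $\theta$, the process $Z\prod_s(1+\chi_s^2)^{-N_s}$ is a martingale with mean one. Thus $\mathbb E_\theta[Z\mathbf 1_{E'}]\le e^{3\eta/16}\le2$. Cauchy–Schwarz gives

$$
\mathbb P_\theta(E')^2\le\mathbb E_\theta[Z\mathbf 1_{E'}]\,\mathbb E_\theta[Z^{-1}\mathbf 1_{E'}]\le2\,\mathbb P_{\theta'}(E').
$$

Under $\theta'$, the selector therefore returns $m^*$ with probability at least $1/(32M_*^2)$. This exceeds its failure level, which proves the claim.

### B.2 Shifting a group level

Set $n=4n^0/\eta^2$ and $\lambda=\ell/\zeta$. Then $|n|\le1024t/\eta^4$, $\lambda\le\eta$, and $\lambda^2n(A)\le1$.

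Suppose that $W_j-R_{m^*g}<\ell-\tau$, but that some $\theta'\in\mathcal E(n)$ has $R_{m^*g}(\theta')-R_{jg}(\theta')>\tau$. Write $d_s=\mathrm{TV}(\theta'_s,\theta_s)$ and $\phi=\phi^g$. Construct $\theta''$ from $\theta$ as follows.

- If $s\notin D_{m^*j}$, move probability $\lambda\phi_s$ from the common prediction to another label. Both conditional errors rise by $\lambda\phi_s$.
- If $s\in D_{m^*j}$, mix in the point mass at $f_j(s)$ with weight $u_s=\min\{1,(d_s+\lambda\phi_s)/\eta\}$. The error of $m^*$ rises by at least $\eta u_s\ge\lambda\phi_s$, and the error of $j$ does not rise. Their difference becomes at least $\min\{1,z_s^{m^*j}+2d_s\}$, which is at least its value under $\theta'$.

Every stratum moves by at most $(d_s+\lambda\phi_s)/\eta$. Therefore

$$
\sum_sn^0_s\,\mathrm{TV}(\theta''_s,\theta_s)^2\le\tfrac12\Big(\sum_sn_sd_s^2+\lambda^2n(A)\Big)\le1.
$$

By construction, $R_{m^*g}(\theta'')-R_{jg}(\theta'')>\tau$. For $h\ne g$,

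$$
R_{m^*g}(\theta'')-R_{jh}(\theta'')\ge R_{m^*g}-W_j+\lambda\langle P_g-P_h,\phi\rangle>\tau.
$$

Thus $m^*$ is not $\tau$-optimal at $\theta''\in\mathcal E(n^0)$, contradicting B.1. □

## C Search by Averaging Proposals

### C.1 The procedure

SEARCH runs phases at widths $\omega=1,\frac12,\frac14,\dots$, as long as $\xi:=\gamma^2\omega/1000$ is at least $\sigma$. It then returns any member of $V$. It fails if $V$ ever becomes empty. Put

$$
\rho=2\omega/\gamma,\qquad I_0=\lceil12\gamma^{-2}\log(1/\sigma)\rceil,\qquad I=I_0(1+\lfloor\log_2M\rfloor).
$$

For each $g\in\mathcal G$, a phase maintains a residual mass $r_g$, initially $P_g$. It also maintains estimates $\hat x_{ijg}=-\hat x_{jig}$, initially zero, of $x_{ijg}=\langle P_g-r_g,z^{ij}\rangle$.

A *proposal* for $m\in V$ consists of a design $n^m$ with $|n^m|\le B$ and vectors $0\le b^m_g\le r_g$ such that, for all $j\in V$ and $g\in\mathcal G$,

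$$
\|b_g^m\mathbf 1_{D_{mj}}\|_{n^m}\le\rho, \tag{4}
$$

$$
\hat x_{mjg}+r_g(D_{mj})-(2-\gamma)\,b_g^m(D_{mj})\le2\xi. \tag{5}
$$

These constraints define a convex set. Each round has three steps.

1. Delete from $V$ all candidates without a proposal. Choose one proposal for each remaining candidate.
2. If $r_g(D_{ij})\le\omega/10$ for all $i,j\in V$ and $g\in\mathcal G$, end the phase. Keep only those $i$ with $\hat x_{ijg}\le\omega/4$ for all $j\in V$ and $g\in\mathcal G$.
3. Otherwise let $\bar n$ and $\bar b_g$ be the averages of the proposals over $V$. Using $\bar n$, estimate each $\langle\bar b_g,z^{ij}\rangle$ for $i<j$ within $\xi/I$. Add the estimate to $\hat x_{ijg}$, preserving antisymmetry, and subtract $\bar b_g$ from $r_g$.

### C.2 The average proposal makes progress

The next argument is a quantitative relative of the fact that certificates for conflicting answers intersect (Blum and Impagliazzo, 1987).

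**Lemma 2.** *Whatever labels are observed, a phase executes step 3 at most $I$ times.*

*Proof.* Fix a round and a group, and drop the index $g$. Expectations over $i$ and $j$ are uniform on $V$. Adding (5) for $(i,j)$ and for $(j,i)$ gives $(2-\gamma)(b^i+b^j)(D_{ij})\ge2r(D_{ij})-4\xi$. Hence

$$
(b^i+b^j-r)(D_{ij})\ge\tfrac\gamma2r(D_{ij})-4\xi.
$$

At each stratum, fix a most common prediction among $V$. Let $O_i$ be the set of strata where $i$ departs from it. Since $D_{ij}\subseteq O_i\cup O_j$ and $b^i+b^j-r\le\min\{b^i,b^j\}$,

$$
b^j(O_i)+b^i(O_j)\ge\tfrac\gamma2r(D_{ij})-4\xi. \tag{6}
$$

Put $\Phi_i=\mathbb E_jr(D_{ij})$, $\Gamma_i=\mathbb E_j\bar b(D_{ij})$, and $o=\mathbb E_jr(O_j)$. For every $s$, we have $\mathbb P_j(s\in D_{ij})\ge\mathbb P_j(s\in O_j)$. If $s\in O_i$, then also $\mathbb P_j(s\in D_{ij})\ge1/2$. Consequently, for every $i$,

$$
\Phi_i\ge o,\qquad \Gamma_i\ge\mathbb E_j\bar b(O_j),\qquad \Gamma_i\ge\tfrac12\bar b(O_i).
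$$

Averaging (6) over both indices gives $2\,\mathbb E_j\bar b(O_j)\ge\gamma o/2-4\xi$. Thus $o\le(4/\gamma)(\Gamma_i+2\xi)$ for every $i$. Averaging (6) over $j$ alone now gives

$$
\tfrac\gamma2\Phi_i\le\bar b(O_i)+o+4\xi\le\frac6\gamma(\Gamma_i+2\xi).
$$

So $\Gamma_i\ge\gamma^2\Phi_i/12-2\xi$. Step 3 therefore replaces $U_i=\sum_{j\in V}r(D_{ij})$ by at most

$$
(1-\gamma^2/12)\,U_i+2\xi|V|,
$$

and deletions can only reduce it further.

Start from a round with $|V|=v$, so that $U_i\le v$. After $I_0$ executions of step 3,

$$
U_i\le v\sigma+24v\xi/\gamma^2\le25v\xi/\gamma^2
$$

for every surviving candidate and every group. If at least $v/2$ candidates survive the next deletion, then

$$
r(D_{ij})\le\Phi_i+\Phi_j\le100\xi/\gamma^2=\omega/10,
$$

and the phase ends. Otherwise $|V|$ has halved. This can happen at most $\lfloor\log_2M\rfloor$ times without emptying $V$. □

### C.3 Proof of Proposition 2

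*Cost.* The function $b^2/n$ is jointly convex, and $D_{ij}\subseteq D_{mi}\cup D_{mj}$. By (4),

$$
\|\bar b_g\mathbf 1_{D_{ij}}\|_{\bar n}^2\le\mathbb E_m\|b_g^m\mathbf 1_{D_{ij}}\|_{n^m}^2\le2\rho^2.
$$

Lemma 1 with $\alpha=\gamma^3/(4000I)$ therefore implements step 3. There are $O(L_B)$ phases, and $I=O(\eta^{-2}L_B^2)$. The total cost is $O(L_B\cdot I^3\eta^{-6}L_BB)$, as claimed. By Lemma 2, an accurate stage has $|\hat x_{ijg}-x_{ijg}|\le\xi$ throughout.

*Correctness.* We maintain the following invariant at the start of each phase: $m^*\in V$, and $|R_{ig}-R_{jg}|\le\omega$ for $i,j\in V$ and $g\in\mathcal G$. It holds at $\omega=1$. During a phase, $\tau\le\sigma\le\xi$.

We first show that $m^*$ always has a proposal. Use its pairing design $n$, and set

$$
K_g=\{s:P_g(s)\le\rho n_s\},\qquad b_g=r_g\mathbf 1_{K_g}.
$$

Fix $j\in V$ and $g\in\mathcal G$, and abbreviate $D=D_{m^*j}$ and $z=z^{m^*j}$. On $D$, let $u_s=\min\{1,P_g(s)/(\rho n_s)\}$, with $u_s=1$ when $n_s=0$. Let $u_s=0$ off $D$, and put $Q^2=\sum_sn_su_s^2$. Since $P_g(s)u_s\ge\rho n_su_s^2$,

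$$
X:=\sum_{s\in D}P_g(s)u_s(1-z_s)\ge\gamma\rho Q^2=2\omega Q^2.
$$

If $Q>1$, applying (3) to $u/Q$ would give $X/Q\le\omega+\tau\le2\omega$, a contradiction. So $Q\le1$, and

$$
\|b_g\mathbf 1_D\|_n^2\le\sum_{s\in D\cap K_g}P_g(s)^2/n_s\le\rho^2Q^2\le\rho^2.
$$

This is (4).

Now apply (3) to $u$ itself. Because $u=1$ on $D\setminus K_g$,

$$
\sum_{s\in D\cap K_g}P_g(s)z_s+P_g(D\setminus K_g)\le\tau. \tag{7}
$$

On the other hand,

$$
\begin{aligned}
x_{m^*jg}+r_g(D)-(2-\gamma)b_g(D)
={}&\sum_{D\cap K_g}\big[(P_g-r_g)z-(1-\gamma)r_g\big]\\
&+\sum_{D\setminus K_g}\big[(P_g-r_g)z+r_g\big].
\end{aligned}
$$

Since $-(1-\gamma)\le z\le1$, this is at most the left side of (7). Adding the estimation error proves (5). Thus step 1 never deletes $m^*$.

When the phase ends,

$$
|\hat x_{ijg}-(R_{ig}-R_{jg})|\le\xi+\omega/10\le\omega/8.
$$

Candidate $m^*$ is kept because $\tau+\omega/8\le\omega/4$. Any two kept candidates differ by at most $3\omega/8$ in each live group. The invariant therefore holds at width $\omega/2$. SEARCH exits at a width below $1000\sigma/\gamma^2=250\sigma/\eta^2$. □

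## D Verification with Partial Completions

VERIFY reduces all remaining deficits in parallel, in the spirit of greedy covering (Wolsey, 1982). It tracks several precisions because the precision used by the informed selector is unknown.

### D.1 The procedure

Each $(j,g)\in J\times\mathcal G$ defines a task, with

$$
a=P_g\mathbf 1_{D_{mj}},\qquad e_s=1-z_s^{mj}\in[0,2],\qquad y=|a|-\bar\tau.
$$

Since $R_{mg}-R_{jg}=|a|-\langle a,e\rangle$, the task is to prove $\langle a,e\rangle\ge y$. It is closed immediately if $y\le0$.

Let $\mathcal B=\{\sigma,2\sigma,4\sigma,\dots\}\cap(0,2]$ and $k=|\mathcal B|$. Put $I'=\lceil4k\gamma^{-1}\log(6/\sigma)\rceil$. For each precision $\beta\in\mathcal B$, the task keeps a residual $r_\beta$, initially $a$, and an estimate $\hat y_\beta$ of $\langle a-r_\beta,e\rangle$, initially zero. Its deficit is

$$
\Delta_\beta=y+\tfrac34\beta-\hat y_\beta.
$$

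The task closes as soon as $\Delta_\beta\le\beta/2$ for some $\beta$.

In each round, find one design $n'$ with $|n'|\le B$ and, for every open task, vectors $b_\beta$ satisfying the convex constraints

$$
0\le b_\beta\le r_\beta,\qquad \|b_\beta\|_{n'}^2\le(2\beta/\gamma)^2,\qquad \sum_{\beta\in\mathcal B}\frac{|b_\beta|}{\Delta_\beta}\ge\frac12. \tag{8}
$$

Using $n'$, estimate each $\langle b_\beta,e\rangle$ within $\beta/(4I')$. Add the estimate to $\hat y_\beta$, and subtract $b_\beta$ from $r_\beta$. Accept when all tasks are closed. Fail if (8) is infeasible or a task is still open after $I'$ rounds.

### D.2 Proof of Proposition 3

*Cost and soundness.* A round is an application of Lemma 1 with envelopes $2b_\beta$ and $\alpha=\gamma/(16I')$. Since $I'=O(L_B^2/\eta)$, the total cost is $O(\eta^{-5}L_B^7B)$.

In an accurate stage, $\hat y_\beta$ always has error at most $\beta/4$. A task that closes at precision $\beta$ has $\hat y_\beta\ge y+\beta/4$. Hence $\langle a,e\rangle\ge\langle a-r_\beta,e\rangle\ge y$.

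*Feasibility.* Assume the floor and the pairing design $n$. Fix a task with $y>0$. By (3) at tolerance $\bar\tau-\tau$,

$$
\sum_sa_se_s(1-u_s)\ge y+\tau\qquad\text{if }0\le u\le1\text{ and }\sum_sn_su_s^2\le1.
$$

Let $\mathcal U$ be the set of all real vectors with $\sum_sn_su_s^2\le1$. Clipping the coordinates to $[0,1]$ preserves membership in $\mathcal U$, so

$$
\inf_{u\in\mathcal U}\ \max_{0\le b\le a}\ \sum_sb_se_s(1-u_s)\ge y+\tau.
$$

For a continuous biaffine function on two convex sets, one of them compact, the infimum and maximum can be exchanged (Sion, 1958). Since $e\ge\gamma$, we obtain $0\le b^*\le a$ with

$$
\langle b^*,e\rangle\ge y+\beta^*,\qquad \beta^*:=\tau+\gamma\|b^*\|_n.
$$

Here $\beta^*\le2$. Also $\beta^*\ge\sigma$. This is immediate if $\tau>0$. If $\tau=0$, then $2|b^*|\ge y=|a|\ge p$, and Cauchy–Schwarz gives $\beta^*\ge\gamma|b^*|/\sqrt B\ge\sigma$.

Choose $\beta\in\mathcal B$ with $\beta\le\beta^*<2\beta$. In any round, take $b_\beta=\min\{b^*,r_\beta\}$ at this precision and zero at the others. Then $\|b_\beta\|_n\le2\beta/\gamma$. Since $b_\beta\ge b^*-(a-r_\beta)$,

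$$
2|b_\beta|\ge\langle b_\beta,e\rangle\ge y+\beta-(\hat y_\beta+\beta/4)=\Delta_\beta.
$$

So $n'=n$ satisfies (8) for all open tasks at once.

*Progress.* Consider any solution of (8) and a task that remains open after the round. Its new deficits satisfy

$$
0<\Delta'_\beta\le\Delta_\beta-\gamma|b_\beta|+\frac{\beta}{4I'}.
$$

Using $\Delta_\beta>\beta/2$ and $\log x\le x-1$,

$$
\sum_\beta\log\frac{\Delta'_\beta}{\Delta_\beta}\le-\frac\gamma2+\frac{k}{2I'}\le-\frac\gamma4.
$$

The sum $\sum_\beta\log\Delta_\beta$ starts at most $k\log3$ and exceeds $k\log(\sigma/2)$ while the task is open. Hence no task is open after $I'$ rounds. □

## E Lower Bounds

### E.1 Proof of Theorem 2

**Hidden level shifts.** Discard strata that have zero mass in every group. The minimizer $w$ in (1) is then positive. Its first-order conditions give a distribution $\nu$ on the groups with $\|P_g\|_w^2=\kappa$, such that $\mathbb E_{g\sim\nu}P_g(s)^2/w_s^2$ does not depend on $s$. Multiplying by $w_s$ and summing shows that this constant is $\kappa$.

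For $g$ in the support of $\nu$, define $v^g_s=qP_g(s)/(\kappa w_s)$. Then

$$
\langle P_g,v^g\rangle=q,\qquad \mathbb E_{g\sim\nu}(v^g_s)^2=q^2/\kappa,\qquad 0\le v_s^g\le q/p\le1/16. \tag{9}
$$

The last bound uses $P_g(s)^2/w_s\le\kappa$. By (9), $\mathbb E_\nu\langle P_1,v^g\rangle\le q/\sqrt\kappa\le q/4$. Thus the set $\mathcal I$ of groups in the support with $\langle P_1,v^g\rangle\le q/2$ has $\nu(\mathcal I)\ge1/2$.

**The instances.** Put $\psi=(\phi^1-\langle P_1,\phi^1\rangle+\zeta/2)/4$. Then $|\psi_s|\le3/8$, $\langle P_1,\psi\rangle=\zeta/8$, and $\langle P_h,\psi\rangle\le-\zeta/8$ for $h\ne1$. For a vector $v$, define the law $\theta^v$ on the two parts of stratum $s$:

| Fraction of the stratum | Predictions | Probability of label 1 |
|---|---|---|
| $1-q$ | $(0,0)$ | $\frac12+(v_s+q\psi_s/2)/(1-q)$ |
| $q$ | $(0,1)$ | $(1-\psi_s)/2$ |

For $v=0$ and $v=v^g$, all these probabilities lie in $[1/4,3/4]$. The risks are

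$$
R_{1h}=\tfrac12+\langle P_h,v\rangle,\qquad R_{2h}=R_{1h}+q\langle P_h,\psi\rangle.
$$

At $v=0$, candidate 1 wins by $q\zeta/8$. At $v=v^g$ with $g\in\mathcal I$,

$$
R_{2h}\le R_{1h}-q\zeta/8\quad(h\ne1),\qquad R_{21}\le R_{1g}-3q/8, \tag{10}
$$

so candidate 2 wins by at least $q\zeta/8$. The laws in the theorem are $\theta^{v^g}$ for $g\in\mathcal I$.

**The informed selector.** Knowing $g$, estimate each difference in (10) within half its displayed margin. Return candidate 2 if the estimates certify that all these differences are nonpositive, which implies $W_2\le W_1$. Otherwise repeat, allowing failure probability $\delta/2^i$ in attempt $i$. This selector is $(0,\delta)$-valid.

Apply Lemma 1 with design $w$ on the disagreement parts for the first family of differences, and with design $P_1+P_g$ for the last difference. The expected cost under $\theta^{v^g}$ is at most

$$
C\kappa\zeta^{-2}\log(G/\delta)+Cq^{-2}\log(1/\delta).
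$$

The bound on $q$ makes the second term dominate.

**An arbitrary selector.** Suppose $\mathbb ET\le t$ on every law in the set. Let $E$ be the event of returning candidate 2 within $4t$ queries. It has probability at most $\delta$ under $\theta^0$, and at least $3/4-\delta$ under each $\theta^{v^g}$.

Truncate the run at $4t$ queries, and let $N_s$ count queries to the agreement part of $s$. The divergence between two transcript laws equals the sum over strata of expected query counts times label divergences (Kaufmann et al., 2016). Together with Pinsker's inequality, this gives

$$
C\sum_s\mathbb E_{\theta^0}[N_s]\,(v_s^g)^2\ge2(3/4-2\delta)^2\ge\tfrac12\qquad(g\in\mathcal I).
$$

Multiply by $\nu(g)$, sum over $\mathcal I$, and use (9). The result is $4Ctq^2/\kappa\ge1/4$. □

### E.2 Proof of Proposition 4

Take $M$ strata of equal mass. Candidate $m$ predicts 1 on stratum $m$ and 0 elsewhere. If $\mu_s$ is the probability of label 1, then the regret of $m$ is $2(\max_s\mu_s-\mu_m)/M$. Law $i$ has $\mu_i=1-\eta$ and $\mu_s=\eta$ otherwise.

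Under any law, $\mu_i\ge1-2\eta$ implies that $i$ is $\tau$-optimal. The informed selector tests this inequality, repeating as in E.1, at expected cost $O(\eta^{-2}\log(1/\delta))$.

Under law $i$, every other candidate has regret $2(1-2\eta)/M>\tau/(4\eta)\ge\tau$. Suppose a $(\tau/(4\eta),\delta)$-valid selector had $\mathbb ET\le M/16$ under every law $i$. It would then return $i$ within $M/4$ queries with probability at least $3/4-\delta$.

Until it queries stratum $i$, its run has the same distribution as under $\mu\equiv\eta$. Under that law, the probability of querying or returning $i$ within $M/4$ queries, averaged over $i$, is at most $1/4+1/M\le1/2$. This is a contradiction. □
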